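\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\sk{\mathtt{sk}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\Fit{\mathtt{Learn}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Learning deterministic context-free languages in subexponential time without structural data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a context-free language can be learned on the strings of length at most $\ell$ when the teacher reveals nothing about derivation trees. We give an algorithm, called $LP^\ell$, for every language whose members and non-members up to length $\ell$ are generated by two unknown grammars with at most $g$ nonterminals each. It uses random examples and membership queries, works under every distribution, and takes time $2^{O(\ell^{2/3})}g^{O(\ell^{1/3})}$ for a fixed alphabet and accuracy. In particular, all deterministic pushdown automata of size polynomial in $\ell$ are learnable in time $2^{O(\ell^{2/3})}$. The earlier bounds known to us for this class are exponential in $\ell$ or in the size of the automaton. The algorithm rests on the fact that two derivation trees over the same positions form a planar graph.
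\end{abstract}

\section{Introduction}

Finite automata can be learned in polynomial time with the help of membership queries \cite{Ang}. Under cryptographic assumptions, context-free grammars (CFGs) cannot \cite{AK}. Sakakibara \cite{Sak} recovered efficient learning by letting the teacher disclose the shapes of derivation trees. Marin and Istrate \cite{MI} combined his method with Ipate's learning of cover automata \cite{Ipa}. Their learner has to be correct only on trees of bounded depth, and it pays only for the simplest tree automaton that is correct there.

Their result uses two concessions: a bounded window of interest, and structural data. The first is available in most applications. The second is a strong demand, since an informant or a black-box parser usually says only whether a sentence is acceptable. We ask what can be done with the window alone.

The natural test case is the class of deterministic context-free languages. Efficient learners are known when the input displays the stack operations \cite{KMV}, for simple deterministic languages \cite{Ish}, and for one-counter automata with minimal counterexamples \cite{MPS}. Distributional learners handle grammars whose nonterminals can be recognised by substitution tests \cite{Cla,Kan}, while other recent work keeps the structural queries \cite{FNZ}. For arbitrary deterministic pushdown automata (DPDAs) and strings of length at most $\ell$, we know of only two general methods. One searches through all automata. The other learns a finite cover automaton \cite{CSY,Ipa}, which has $2^{\Omega(\ell)}$ states even for marked palindromes.

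In this paper we break this exponential bound. Our algorithm $LP^\ell$ learns every DPDA of size polynomial in $\ell$ in time $2^{O(\ell^{2/3})}$, from membership queries and random examples drawn from an arbitrary distribution. The numbers of states and stack symbols may grow with $\ell$, and empty moves are allowed. In fact, all we need is that the language and its complement both have small grammars inside the window. These grammars may be ambiguous and unrelated to each other. For this wider class we also show that, under standard cryptographic assumptions, polynomial time is impossible.

The difficulty is that a sentence and a non-sentence may have no nontrivial constituent position in common. However, their derivation trees can be drawn on opposite sides of a line. A planar separator then gives a set of positions, in general not an interval, along which both trees can be cut cheaply. The learner splices examples along such sets and recovers their labels from the answers by semidefinite programming. It never finds a parse of any string.

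Several ingredients are borrowed. Separators of graphs drawn on few pages are a classical tool for simulating machines \cite{GKS}. The conflict between a clique and an independent set underlies the study of functions with short certificates for both values \cite{AUY,Yan}. We also use leave-one-out prediction \cite{HLW}, reweighting \cite{Clk,Fre} and Occam's razor \cite{BEHW}.

Section~\ref{prelim} collects notation and two known results about graphs. Section~\ref{models} compares the structural protocol with ours. Section~\ref{main} states the main theorem and describes $LP^\ell$, and Section~\ref{analysis} analyses it and gives the lower bound. The longer proofs are in the appendix.

\section{Preliminaries}
\label{prelim}

Throughout, $\Sigma$ is an alphabet with $p\geq 2$ letters, $\Sigma^{\leq\ell}$ is the set of strings of length at most $\ell$, and $x^R$ is the reversal of $x$. Symmetric difference is written $\triangle$. For a real function $z$ on a finite set and a subset $A$, we write $z(A):=\sum_{v\in A}z(v)$. Logarithms are binary, except for $\ln$.

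\subsection*{Grammars and derivation trees}

We use the standard notions of CFG and DPDA \cite{HU}, and write $\cL(\cdot)$ for the language of either. Unless stated otherwise, grammars are in Chomsky normal form. The {\em span} of an internal node of a derivation tree is the interval of string positions below it. Distinct internal nodes have distinct spans.

Two derivations can be spliced at any family of nodes that they share.

\begin{lemma}
\label{exchange}
Let $a,a'\in\cL(G)$ have the same length, and let $I_1,\ldots,I_j$ be distinct intervals. Suppose that a derivation tree of $a$ and a derivation tree of $a'$ both contain, for each $i\leq j$, a node with span $I_i$ and label $A_i$. Then $\cL(G)$ contains the string that agrees with $a$ on $I_1\triangle\cdots\triangle I_j$ and with $a'$ elsewhere.
\end{lemma}

\subsection*{Two-sided covers}

\begin{definition}[two-sided cover]
A {\em two-sided cover} of $U\subseteq\Sigma^*$ with respect to $\ell$ is a pair of grammars $(G_0,G_1)$ such that, for every nonempty $x\in\Sigma^{\leq\ell}$,
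$$x\in\cL(G_1)\iff x\in U\qquad\text{and}\qquad x\in\cL(G_0)\iff x\notin U.$$
Its {\em size} is the larger of the two numbers of nonterminals.
\end{definition}

Nothing is assumed about $U$ beyond length $\ell$. We write $\chi$ for the characteristic function of $U$, and $|\cA|$ for the description length of a DPDA $\cA$.

\begin{lemma}
\label{dpda}
If $U$ agrees on $\Sigma^{\leq\ell}$ with the language of a DPDA $\cA$, then $U$ has a two-sided cover of size $|\cA|^{O(1)}$ with respect to $\ell$.
\end{lemma}
\begin{proof}
The usual constructions for complementing a DPDA, converting a pushdown automaton to a grammar (after splitting long pushes), and passing to Chomsky normal form all have polynomial size \cite{HU}.
\end{proof}

\subsection*{Separators and the theta body}

We rely on the following two results.
\begin{enumerate}
\item[$(A_1)$] Let a planar graph have $N$ vertices with nonnegative weights. Its vertices can be partitioned into $V_0,V_1,C$ so that no edge joins $V_0$ to $V_1$, each of $V_0,V_1$ has at most two thirds of the total weight, and $|C|\leq\sqrt{8N}$. \hfill\cite{LT}
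\item[$(A_2)$] For every graph $H$ with vertex set $V$ there is a convex set $\Theta\subseteq[0,1]^V$ which contains the characteristic vector of every clique of $H$, and whose points satisfy $z(I)\leq 1$ for every independent set $I$ of $H$. Given $H$, a set $W\subseteq V$ and a rational $\eta>0$, one can compute in deterministic polynomial time a rational vector $z$, at Euclidean distance at most $\eta$ from $\Theta$, with $z(W)\geq\max_{z'\in\Theta}z'(W)-\eta$. \hfill\mbox{\cite[Sect.~9.3]{GLS}}
\end{enumerate}
The set $\Theta$ is the theta body of the complement of $H$, which goes back to Lov\'asz \cite{Lov}.

\section{Learning context-free languages}
\label{models}

In the protocols of \cite{Sak,MI}, queries and counterexamples are derivation trees with unlabelled internal nodes. The learner cuts them into subtrees and contexts, and records in an observation table which recombinations are accepted. The trees tell it where to cut.

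Our learner has no such information. It knows $\Sigma$, $\ell$, a bound $g$ on the size of some two-sided cover of the unknown language $U$, and parameters $\varepsilon,\delta\in(0,1)$. There is an unknown and arbitrary distribution $D$ on $\Sigma^{\leq\ell}$. The learner may make two kinds of request.
\begin{enumerate}
\item {\em Membership queries}: it names a string $x\in\Sigma^{\leq\ell}$ and receives $\chi(x)$.
\item {\em Random examples}: it receives $(x,\chi(x))$, where $x$ is drawn from $D$.
\end{enumerate}
It {\em learns} $U$ if, with probability at least $1-\delta$, it outputs a program $h$ with
$$\Pr_{x\sim D}[h(x)\neq\chi(x)]\leq\varepsilon.$$
Time bounds apply both to the learner and to one evaluation of $h$. This is PAC learning with membership queries and unrestricted hypotheses, the setting to which the hardness results of Angluin and Kharitonov \cite{AK} apply.

\section{Learning languages with two-sided covers}
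\label{main}

The algorithm has one free parameter, a block width $w\in\{1,\ldots,\ell\}$. Put
$$M:=\lceil\ell/w\rceil\qquad\text{and}\qquad B:=2^{M}\,(p^w g\,\ell)^{\sqrt M}.$$

\begin{theorem}
\label{thmmain}
Algorithm $LP^\ell$ learns every language that has a two-sided cover of size at most $g$ with respect to $\ell$, in expected time polynomial in $B$, $1/\varepsilon$ and $\log(1/\delta)$. For $w=\lceil\ell^{1/3}\rceil$ we have
$$B=p^{O(\ell^{2/3})}\,g^{O(\ell^{1/3})}.$$
\end{theorem}

\begin{corollary}
\label{cordpda}
Fix $\Sigma$, $\varepsilon$ and $\delta$. The languages that agree on $\Sigma^{\leq\ell}$ with a DPDA of size at most $2^{\ell^{1/3}}$ are learnable in expected time $2^{O(\ell^{2/3})}$.
\end{corollary}
\begin{proof}
By Lemma~\ref{dpda} we may take $g=2^{O(\ell^{1/3})}$ in Theorem~\ref{thmmain}.
\end{proof}

The corollary also covers a teacher with bounded memory, the case that motivates \cite{MI}. The strings that $\cA$ accepts within stack height $e$ are the language of a DPDA of size polynomial in $|\cA|$ and $e$, obtained by tagging each stack symbol with its height.

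For short sentences over a large lexicon one may prefer $w=1$. The time is then $2^{O(\ell)}(pg)^{O(\sqrt\ell)}$, against $p^\ell$ for tabulating the language.

\subsection{Frames and skeletons}

Strings of different lengths are learned separately, so fix $n$ with $1\leq n\leq\ell$. Cut the positions $1,\ldots,n$ into consecutive {\em blocks} of $w$ positions, the last possibly shorter. There are at most $M$ blocks. For $x,y\in\Sigma^n$ and a set $X$ of blocks, the {\em splice} $x\diamond_X y$ is the string that agrees with $x$ on the blocks of $X$ and with $y$ elsewhere.

\begin{definition}[frame]
A {\em frame} is a pair $(u,Y)$, where $u\in\Sigma^n$ and $Y$ is a nonempty set of blocks. The {\em strings of the frame} are the strings $x\diamond_Y u$ with $x\in\Sigma^n$. A set $X\subseteq Y$ is {\em balanced} if $|Y|/3\leq|X|\leq 2|Y|/3$.
\end{definition}

For a frame with $m:=|Y|\geq 2$ we use the parameters
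\begin{equation}
\label{params}
k:=\lfloor 16\sqrt m\rfloor,\qquad r:=2\,(2p^{2w}g\,\ell^2)^k,\qquad t:=(32\cdot 2^m r)^2.
\end{equation}

\begin{definition}[skeleton]
A {\em skeleton} on $Y$ is an ordered tree in which every internal node has two children, and whose leaves are the blocks of $Y$ from left to right. A {\em bracket} is the set of leaves of the subtree rooted at some node. A set $X\subseteq Y$ {\em fits} a skeleton if it is the symmetric difference of at most $k$ of its brackets.
\end{definition}

There are fewer than $4^m$ skeletons on $Y$. Two of them need not share a useful bracket, as the next example shows.

\begin{example}
Let $Y=\{1,\ldots,6j\}$. Let the first skeleton nest $[1,4j]$ around its midpoint, as in a palindrome, and have every suffix of $[4j+1,6j]$ as a bracket. Let the second nest $[2j+1,6j]$ around its midpoint and have every suffix of $[1,2j]$ as a bracket. They share only the singletons and $Y$. Nevertheless, the balanced set
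$$X=[j+1,3j]\cup[5j+1,6j]$$
fits both. It is the union of two disjoint brackets of the first skeleton, and for the second it equals $[j+1,2j]\,\triangle\,[2j+1,6j]\,\triangle\,[3j+1,5j]$.\qed
\end{example}

Planarity guarantees that such a set always exists.

\begin{lemma}
\label{common}
For any two skeletons on $Y$, some balanced set fits both.
\end{lemma}

The next lemma connects skeletons with the unknown grammars. The skeletons and types in it are used only in the analysis.

\begin{lemma}
\label{types}
One can assign to each string $a$ of the frame a skeleton $\sk(a)$, and for each set $X$ that fits $\sk(a)$ a {\em type} $\tau_X(a)$ from a fixed set of at most $r$ elements, so that
$$\tau_X(a)=\tau_X(a')\quad\text{implies}\quad\chi(a)=\chi(a')=\chi(a\diamond_X a').$$
\end{lemma}

\subsection{The observation table}

\begin{definition}[observation table]
The {\em observation table} of a list $a_1,\ldots,a_t$ of strings of the frame, not necessarily distinct, consists of the bits
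$$T(X,i,j):=\chi(a_i\diamond_X a_j)\qquad(X\text{ balanced},\ 1\leq i<j\leq t).$$
For balanced $X$, let $H_X$ be the graph on $\{1,\ldots,t\}$ in which $i<j$ are adjacent when $T(X,i,j)=1$.
\end{definition}

The table has no diagonal entries $\chi(a_i)$, and each entry depends on at most $2m/3$ of the blocks that $a_i$ has in $Y$. We will show that the table nevertheless determines most of the values $\chi(a_i)$. This is what makes a recursion possible.

By Lemma~\ref{types}, the indices with a given type for $X$ form a clique of $H_X$ if their strings belong to $U$, and an independent set otherwise. We do not know how to find these sets efficiently. We also have no control over the indices whose skeletons $X$ does not fit. The following lemma avoids both problems. It is an algorithmic relative of the splitting of antiblocking pairs in \cite{CKLMS}.

\begin{lemma}
\label{marking}
There is a deterministic polynomial time algorithm that marks each vertex of a $t$-vertex graph with $0$ or $1$, so that every clique has at most $4\sqrt t$ vertices marked $0$, and every independent set has at most $4\sqrt t$ vertices marked $1$.
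\end{lemma}

\subsection{Verdicts}

Let $\varphi_X(i)$ be the mark that this algorithm gives to vertex $i$ of $H_X$. The mark is informative when $X$ fits $\sk(a_i)$, and may be arbitrary otherwise. Since $\sk(a_i)$ is unknown, we try all skeletons.

\begin{definition}[verdict]
The {\em verdict} of the table on index $i$ is $1$ if there is a skeleton $K$ on $Y$ such that $\varphi_X(i)=1$ for every balanced set $X$ that fits $K$. Otherwise the verdict is $0$.
\end{definition}

\begin{theorem}
\label{verdicts}
For every list $a_1,\ldots,a_t$ of strings of the frame, the verdict on $i$ equals $\chi(a_i)$ for all but at most $t/8$ indices $i$.
\end{theorem}
\begin{proof}
Call $i$ {\em spoiled} if $\varphi_X(i)\neq\chi(a_i)$ for some balanced $X$ that fits $\sk(a_i)$. Fix $X$ and a type. By Lemma~\ref{types}, the indices of this type have a common value $b=\chi(a_i)$. They form a clique of $H_X$ if $b=1$ and an independent set if $b=0$. By Lemma~\ref{marking}, at most $4\sqrt t$ of them have a mark different from $b$. Hence at most $2^m\cdot r\cdot 4\sqrt t=t/8$ indices are spoiled.

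Let $i$ be unspoiled. If $\chi(a_i)=1$, then $K=\sk(a_i)$ shows that the verdict is $1$. Suppose $\chi(a_i)=0$, and let $K$ be any skeleton. By Lemma~\ref{common}, some balanced $X$ fits both $K$ and $\sk(a_i)$. Then $\varphi_X(i)=0$. Since $K$ was arbitrary, the verdict is $0$.
\end{proof}

The block width balances two costs. Trying all skeletons costs $2^{O(\ell/w)}$, while the number of types contains a factor $p^{O(\sqrt{\ell w})}$.

\subsection*{The $LP^\ell$ algorithm}

Let $c$ be the absolute constant of Lemma~\ref{size} below, and put
$$s:=\left\lceil(4B^c/\varepsilon)^2+(2/\varepsilon)\ln(1/\delta)\right\rceil,\qquad\beta:=\lceil 6\log(2s)\rceil.$$
The algorithm draws $s$ random examples and queries the empty string. For each length $n\geq 1$ that occurs in the sample, it lets $S$ be the set of sampled strings of that length and calls $\Fit(u,Y)$, with $u\in\Sigma^n$ arbitrary and $Y$ the set of all blocks. The final hypothesis runs the program returned for the length of its input. It answers $0$ on positive lengths that were not sampled.

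The call $\Fit(u,Y)$ must return a program that computes $\chi(x\diamond_Y u)$ for all $x\in S$. The set $S$ stays the same throughout the recursion.

\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
{\bf procedure} $\Fit(u,Y)$\\
\>{\bf if} $|Y|=1$ {\bf then}\\
\>\>query all strings of the frame and {\bf return} the lookup table\\
\>compute $t$ by (\ref{params}), and set $\mu(x):=1$ for all $x\in S$\\
\>{\bf for} $\beta$ rounds {\bf do}\\
\>\>{\bf repeat}\quad /* one trial */\\
\>\>\>draw $x_1,\ldots,x_t\in S$ independently, with probabilities $\mu(\cdot)/\mu(S)$\\
\>\>\>set $a_j:=x_j\diamond_Y u$ for all $j$, and draw $i\in\{1,\ldots,t\}$ uniformly\\
\>\>\>{\bf for} every $x\in S$ {\bf do}\\
\>\>\>\>query the table of the list with $a_i$ replaced by $x\diamond_Y u$\\
\>\>\>\>let $v(x)$ be its verdict on $i$\\
\>\>\>find $E:=\{x\in S\mid v(x)\neq\chi(x\diamond_Y u)\}$ by membership queries\\
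\>\>{\bf until} $\mu(E)\leq\mu(S)/4$\\
\>\>double $\mu(x)$ for all $x\in E$\\
\>\>store $i$ and the table entries that do not involve index $i$\\
\>\>store $h_{j,X}:=\Fit(a_j,X)$ for all $j\neq i$ and all balanced $X$\\
\>{\bf return} the program described below
\end{tabbing}

The returned program makes no queries. On input $x$, it completes the stored table of each round by setting
\begin{equation}
\label{fill}
T(X,i,j):=h_{j,X}(x)\quad(j>i),\qquad T(X,j,i):=h_{j,Y\setminus X}(x)\quad(j<i),
\end{equation}
and computes the verdict on $i$. Note that $Y\setminus X$ is balanced whenever $X$ is. The program outputs $1$ if more than half of the $\beta$ verdicts are $1$, and $0$ otherwise.

\section{Algorithm analysis}
\label{analysis}

We show that few trials fail, that the hypothesis agrees with the sample, and that it is much shorter than the sample. Theorem~\ref{thmmain} then follows by counting hypotheses.

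\subsection{Failed trials}

\begin{lemma}
\label{trials}
Whatever the current weights are, a trial ends the {\bf repeat} loop with probability at least $1/2$.
\end{lemma}
\begin{proof}
Draw one more string $x$ from $\mu(\cdot)/\mu(S)$, independently of the trial. After $x_i$ is replaced by $x$, the list still consists of $t$ independent draws, and it is independent of the uniform index $i$. By Theorem~\ref{verdicts}, the verdict on $i$ is wrong with probability at most $1/8$. This probability is the expectation of $\mu(E)/\mu(S)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Consistency with the sample}

\begin{lemma}
\label{consistent}
The program returned by $\Fit(u,Y)$ outputs $\chi(x\diamond_Y u)$ on every $x\in S$.
\end{lemma}

In the outermost calls $x\diamond_Y u=x$, so the final hypothesis is correct on all $s$ examples.

\subsection{Space and time complexity}

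\begin{lemma}
\label{size}
There is an absolute constant $c$ such that, for every sample size $s\geq 1$ and $\beta=\lceil 6\log(2s)\rceil$, the final hypothesis has a description of at most $B^c\sqrt s$ bits. It is constructed in expected time $(Bs)^{O(1)}$ and can be evaluated in time $(Bs)^{O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
There are fewer than $2^{B^c\sqrt s+1}$ descriptions of the length allowed by Lemma~\ref{size}. A fixed hypothesis with error above $\varepsilon$ agrees with $s$ random examples with probability at most $e^{-\varepsilon s}$. Our choice of $s$ gives
$$B^c\sqrt s+1\leq\varepsilon s/2\qquad\text{and}\qquad e^{-\varepsilon s/2}\leq\delta.$$
So, with probability at least $1-\delta$, no hypothesis of that length with error above $\varepsilon$ agrees with the sample. By Lemma~\ref{consistent}, the output then has error at most $\varepsilon$. The time bound follows from Lemma~\ref{size} and the value of $s$.

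Finally, $w=\lceil\ell^{1/3}\rceil$ gives $M=O(\ell^{2/3})$, $w\sqrt M=O(\ell^{2/3})$ and $\ell^{\sqrt M}=2^{O(\ell^{2/3})}$. This yields the stated bound on $B$.
\end{proof}

\subsection{A lower bound}

Call a family of functions $F_\kappa:\{0,1\}^n\to\{0,1\}$ a {\em $\rho$-pass family}, where $\rho=n^{O(1)}$, if for each key $\kappa$ some deterministic finite automaton with $n^{O(1)}$ states accepts the $\rho$-fold repetition $x^\rho$ exactly when $F_\kappa(x)=1$. Repeating the input in this way is an idea of Pitt and Warmuth \cite{PW}. As in \cite{AK}, our reduction makes queries on inconsistent repetitions useless.

\begin{theorem}
\label{lower}
Let $(F_\kappa)$ be a $\rho$-pass family and $\ell=2\rho n$. There are languages $U_\kappa\subseteq\{0,1\}^\ell$ such that $U_\kappa$ and its complement have linear grammars of size $n^{O(1)}$, and the following holds. Any algorithm that learns all $U_\kappa$ with $\varepsilon=\delta=1/8$ in time $\theta\leq 2^n/8$ yields an oracle algorithm that distinguishes $F_\kappa$ from a random function in time $\theta\,n^{O(1)}$, with advantage at least $1/8$.
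\end{theorem}

Formulas of logarithmic depth have branching programs of width five and polynomial length \cite{Bar}. Reading one variable per pass, we see that pseudorandom functions in $\mathrm{NC}^1$ form a $\rho$-pass family. Such functions exist if the decisional Diffie--Hellman problem is hard or if factoring Blum integers is hard \cite{NR}. Under either assumption, the time in Theorem~\ref{thmmain} cannot be made polynomial in $g$ and $\ell$. If the functions are secure against time $2^{n^{\Omega(1)}}$, then learning requires time $2^{\ell^{\Omega(1)}}$ even for $g=\ell^{O(1)}$, and only the exponent $2/3$ can be improved. A family with $\rho=O(n)$ and security $2^{\Omega(n)}$ would force the exponent to be at least $1/2$.

\section{Conclusions}

Every language with a small two-sided cover can be learned from strings alone in subexponential time, under every distribution. This includes all deterministic pushdown automata of polynomial size. As with the algorithms of Ipate and of Marin and Istrate, the cost depends only on the simplest description that is correct inside the window. The positions at which to cut, which structural data would supply, come from a planar separator.

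The result has limits. The hypothesis is a program and not a grammar, and it is approximately correct; we do not obtain exact identification from equivalence queries. The best exponent is unknown. The loss relative to $\sqrt\ell$ comes from the enumeration of skeletons, which forces us to use wide blocks. Finally, the grammars of Theorem~\ref{lower} are nondeterministic, so that theorem does not decide whether DPDAs themselves can be learned in polynomial time.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{exchange}}
Any two of the intervals are nested or disjoint. Cut both trees at the $j$ designated nodes, leaving a copy of each node as a leaf of the piece above it. Each tree falls into a top piece and one piece for each $I_i$. The top piece is a single node if the root is designated.

In either tree, the piece for $I_i$ has root label $A_i$. Its leaves, in string order, are the nonterminals $A_{i'}$ of the maximal intervals $I_{i'}\subsetneq I_i$, and the letters at the remaining positions of $I_i$. The top piece has the same description, with the start symbol as root and the maximal intervals of the whole family. Corresponding pieces of the two trees can therefore be interchanged, and any choice of pieces assembles to a derivation tree of a string of the same length.

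Take the top piece from the tree of $a'$. Take the piece for $I_i$ from the tree of $a$ if $I_i$ is contained in an odd number of the intervals, counting itself, and from the tree of $a'$ otherwise. A position receives its letter from $a$ exactly when it lies in an odd number of the intervals.\qed

\section{Proof of Lemma \ref{common}}
Place the $m$ blocks of $Y$ as points on a horizontal line. Draw one skeleton above the line and the other below it, with these points as common leaves. Both trees are ordered, so the result is a planar graph. It has $3m-2$ vertices and maximum degree at most three.

Give the leaves weight one and the other vertices weight zero, and apply $(A_1)$. We obtain $V_0,V_1,C$ with $|C|\leq\sqrt{24m}<5\sqrt m$. Move the vertices of $C$ one at a time to whichever of $V_0,V_1$ currently has fewer leaves, breaking ties arbitrarily. A side that has just received a leaf has at most $\lceil m/2\rceil$ leaves, and $\lceil m/2\rceil\leq 2m/3$ for $m\geq 2$. At the end, both sides have at most $2m/3$ leaves, so the set $X$ of leaves in $V_1$ is balanced. Every edge between the sides has an endpoint in $C$. There are thus at most $15\sqrt m$ such edges.

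Consider either skeleton. A leaf lies on the side opposite to the root exactly when its path to the root has an odd number of these edges. Hence $X$ is the symmetric difference of the brackets below these edges, together with the bracket $Y$ if the root is in $V_1$. The number of brackets is an integer not exceeding $15\sqrt m+1\leq 16\sqrt m$, so it is at most $k$.\qed

\section{Proof of Lemma \ref{types}}
Let $(G_0,G_1)$ be a two-sided cover of size at most $g$. For each string $a$ of the frame, fix a derivation tree of $a$ in $G_{\chi(a)}$. Represent each block of $Y$ by its first position. Keep only the paths from the root to these $m$ leaves, and suppress all nodes with one child. The result is the skeleton $\sk(a)$. Each of its brackets has the form
$$[I]:=\{\text{blocks of $Y$ whose first position lies in $I$}\},$$
where $I$ is the span of an internal node of the derivation tree.

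If $X$ fits $\sk(a)$, fix a representation $X=[I_1]\triangle\cdots\triangle[I_j]$ with $j\leq k$ distinct brackets. The spans $I_i$ are then distinct too. The type $\tau_X(a)$ consists of the bit $\chi(a)$ and, for each $i\leq j$, a record containing
\begin{itemize}
\item the interval $I_i$,
\item the label of the node with span $I_i$, and
\item the letters of $a$ in the block containing the first position of $I_i$ and in the block containing its last position.
\end{itemize}
There are at most $\ell^2g\,p^{2w}$ possible records. The number of types is therefore at most $2(\ell^2g\,p^{2w}+1)^k\leq r$.

Suppose that $\tau_X(a)=\tau_X(a')$, and let $b$ be the common value of $\chi(a)$ and $\chi(a')$. Put $J:=I_1\triangle\cdots\triangle I_j$. By Lemma~\ref{exchange}, the string $a''$ that agrees with $a$ on $J$ and with $a'$ elsewhere belongs to $\cL(G_b)$. So $\chi(a'')=b$.

It remains to check that $a''=a\diamond_X a'$. On a block outside $Y$, both $a$ and $a'$ agree with $u$. On a block containing an endpoint of some $I_i$, they agree because their types are equal. In these two cases $a''$ and $a\diamond_X a'$ certainly coincide. Any other block is, for each $i$, either contained in $I_i$ or disjoint from it, according to whether it belongs to $[I_i]$. Such a block is therefore contained in $J$ if it belongs to $X$, and disjoint from $J$ if it does not. The two strings coincide there as well.\qed

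\section{Proof of Lemma \ref{marking}}
Let $V$ be the vertex set. Given $W\subseteq V$, apply $(A_2)$ with $\eta=1/(2t)$ and truncate each coordinate to $[0,1]$. Since $\Theta\subseteq[0,1]^V$, truncation moves the vector by at most $\eta$ and does not increase its distance from $\Theta$. A displacement of length $\eta$ changes a sum of coordinates by at most $\eta\sqrt t\leq 1/2$. We thus obtain $z\in[0,1]^V$ such that
\begin{enumerate}
\item[(a)] $z(I)\leq 2$ for every independent set $I$, and
\item[(b)] $z(W)\geq|Q|-1$ for every clique $Q\subseteq W$.
\end{enumerate}

Start with $\sigma(v):=0$ for all $v\in V$, and iterate the following step. Let $W:=\{v\mid\sigma(v)<1\}$ and compute $z$ for $W$. If $z(W)<\sqrt t$, stop. Otherwise add $z(v)$ to $\sigma(v)$ for every $v\in W$.

Every value $\sigma(v)$ stays below $2$, and each update raises $\sigma(V)$ by at least $\sqrt t$. So there are at most $2\sqrt t$ updates. Mark the vertices of the final set $W$ with $0$ and all others with $1$.

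By (b), a clique has fewer than $\sqrt t+1\leq 4\sqrt t$ vertices in $W$. For an independent set $I$, property (a) gives
$$|I\setminus W|\leq\sigma(I)\leq 2\cdot 2\sqrt t.\eqno{\square}$$

\section{Proof of Lemma \ref{consistent}}
We use induction on $|Y|$. For $|Y|=1$ the lookup table is exact. Let $|Y|\geq 2$, and fix a round and a string $x\in S$. Since $X\subseteq Y$ and each $a_j$ agrees with $u$ outside $Y$, we have
$$(x\diamond_Y u)\diamond_X a_j=x\diamond_X a_j,\qquad a_j\diamond_X(x\diamond_Y u)=x\diamond_{Y\setminus X}a_j.$$
Balanced sets are nonempty proper subsets of $Y$. By the induction hypothesis, (\ref{fill}) therefore produces the true table of the list with $a_i$ replaced by $x\diamond_Y u$. The verdict is a deterministic function of the table, so the program obtains the value $v(x)$ computed in the successful trial.

The total weight starts at $|S|\leq s$ and grows by a factor of at most $5/4$ in each round. If $x$ belonged to $E$ in at least $\beta/2$ rounds, its final weight would give $2^{\beta/2}\leq s\,(5/4)^\beta$. But $(4\sqrt2/5)^6>2$, so $(4\sqrt2/5)^\beta>2s$, a contradiction. Hence more than half of the verdicts for $x$ are correct.\qed

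\section{Proof of Lemma \ref{size}}
By (\ref{params}), there is an absolute constant $c_1$ such that every call with $m\geq 2$ blocks satisfies
$$2^m t\leq\left(2^m(p^wg\,\ell)^{\sqrt m}\right)^{c_1}.$$
Such a call makes at most $\beta\,2^m t$ recursive calls, because failed trials make none. A call at depth $j$ has at most $(2/3)^jM$ blocks. The recursion therefore has at most $d:=\lfloor\log_{3/2}M\rfloor+1$ levels. Since
$$\sum_{j\geq 0}(2/3)^j=3\qquad\text{and}\qquad\sum_{j\geq 0}(2/3)^{j/2}<6,$$
the number of calls, over all lengths, is at most $\ell\,d\,\beta^{d-1}B^{6c_1}$.

Apart from its subprograms, a call stores the set $Y$ and either a table of at most $p^w$ bits, or $\beta$ indices and $\beta$ tables of at most $2^mt^2$ bits. As $\ell,d\leq B$, listing these data in preorder describes the hypothesis with $\beta^dB^{O(1)}$ bits. From $\beta\leq 6\log s+7$ we get $e^{\beta/20}\leq 2\sqrt s$. Consequently
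$$\beta^d\leq 20^d\,d!\,e^{\beta/20}\leq 2^{O(M)}\sqrt s,$$
which proves the bound on the description length.

A verdict requires at most $2^m$ runs of the algorithm of Lemma~\ref{marking} on $t$ vertices. It then requires a search through fewer than $4^m$ skeletons and, for each, fewer than $4^m$ sets of brackets. This takes time $B^{O(1)}$. A trial makes $sB^{O(1)}$ queries and computes at most $s$ verdicts, and its weights are integers not exceeding $2^\beta$. By Lemma~\ref{trials}, a round takes at most two trials in expectation. Multiplying by the numbers of rounds and calls gives expected time $(Bs)^{O(1)}$. Evaluating the hypothesis takes one verdict per stored round and one lookup per stored lookup table, so it obeys the same bound.\qed

\section{Proof of Theorem \ref{lower}}
Write a string of length $\ell$ as $u_1\cdots u_\rho\,v_\rho^R\cdots v_1^R$ with $u_i,v_i\in\{0,1\}^n$, and consider the sequence
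$$u_1,\ v_1,\ u_2,\ v_2,\ \ldots,\ u_\rho,\ v_\rho.$$
Call $(u_i,v_i)$ a {\em link of kind $0$} and $(v_i,u_{i+1})$ a {\em link of kind $1$}. Links are ordered as they occur in the sequence, and a link is {\em broken} if its two strings differ. Define the characteristic function of $U_\kappa$ on $\{0,1\}^\ell$ to be the kind of the first broken link, or $F_\kappa(u_1)$ if no link is broken.

A string of length $\ell$ has value $b$ if and only if at least one of the following holds.
\begin{enumerate}
\item[(i)] Some link of kind $b$ is broken, and no earlier link of kind $1-b$ is broken.
\item[(ii)] No link of kind $1-b$ is broken, and the automaton for $F_\kappa$ gives the answer $b$ on $u_1\cdots u_\rho$.
\end{enumerate}
Indeed, (i) says that the first broken link has kind $b$. Under (ii), either (i) holds, or no link is broken and $F_\kappa(u_1)=b$. Conversely, a string of value $b$ without broken links satisfies (ii).

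Letter $j$ of $u_i$ is the $((i-1)n+j)$-th letter from the left, and letter $j$ of $v_i$ is the $((i-1)n+j)$-th letter from the right. So the pairs of positions compared by the links of any one kind are nested. A linear grammar can generate the string from both ends inwards on a fixed schedule, producing the two letters of each required equality in the same step.

For (i), its nonterminals record the step number, the guessed broken link, a coordinate at which that link is broken, and the two bits at that coordinate. For (ii), they record the step number and the state of the automaton. Adding the strings of other lengths to the grammar for $b=0$, we obtain linear grammars of size $n^{O(1)}$ for $U_\kappa$ and its complement. Their Chomsky normal forms give a two-sided cover of size $n^{O(1)}$.

Now let $F$ be an oracle function. Run the learner with the distribution of $x^\rho(x^R)^\rho$ for uniform $x\in\{0,1\}^n$. Answer queries with a broken link by the rule above, which does not involve the key, and answer queries of length less than $\ell$ by $0$. Answer all other queries, and label all examples, by calling $F$. Finally draw a new $x$, and accept if the hypothesis outputs $F(x)$ on $x^\rho(x^R)^\rho$. Reject if the learner or the hypothesis exceeds time $\theta$.

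If $F=F_\kappa$, the simulation is exact and we accept with probability at least $1-\delta-\varepsilon=3/4$. If $F$ is a random function, the new point was evaluated earlier with probability at most $\theta/2^n\leq 1/8$. Otherwise its value is independent of the prediction. We then accept with probability at most $9/16$, so the advantage is at least $3/16$.\qed

\end{document}
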